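# More Lines or Wider Windows? The Worst-case Accuracy of k-nearest-neighbor Search by Sorted Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

The k-nearest-neighbor graph of $n$ points in $\mathbf R^d$ can be estimated by sorting the points along $m$ random lines, and comparing each point with those at most $w$ positions away in some list. We ask at what rate lines can be exchanged for window width when nothing is assumed about the data. The rate is logarithmic: the critical width is $k^{1/d}(n/\log m)^{1-1/d}$. A large multiple of this width recovers almost all of the graph for every dataset. A small multiple recovers almost none of it for some dataset, even if the directions are designed in advance. The multiples do not depend on the dimension. We also find the order of the worst-case fraction of missed neighbors for wider windows, and extend the result to data on a manifold.

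*Keywords*: k-nearest-neighbor graph, random projections, recall, sorting, worst-case analysis.

## 1. Introduction

Fix a set $\mathcal D$ of $n$ distinct points in $\mathbf R^d$, $d\ge2$, and an integer $1\le k<n$. For $x\in\mathcal D$, let k-NN$(x)$ consist of the $k$ other points closest to $x$, with ties broken by a fixed rule. Let $r_x$ be the distance from $x$ to the farthest of them. An *edge* is a pair $(x,y)$ with $y\in$ k-NN$(x)$.

Murua and Wicker (2020) estimate all the edges at once. They sort the data along $m$ random lines, and compare each point with its $k$ predecessors and $k$ successors on each line. To gain accuracy they add lines. One could instead widen the window from $k$ to $w$ positions. Since the number of distances evaluated is about $nmw$, the two remedies have the same price. We ask how much width an additional line is worth, if the guarantee must hold for every dataset.

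**Definition 1.1.** *Miss rate. A point $z$ blocks the edge $(x,y)$ in the direction $a$ if $a'z$ lies strictly between $a'x$ and $a'y$. Let $G_a(x,y)$ be the number of points of $\mathcal D$ that do so. The directions $a_1,\dots,a_m$ miss the edge if $G_{a_j}(x,y)\ge w$ for all $j$. The miss rate $\mu(\mathcal D)$ is the expected fraction of the $nk$ edges that are missed.*

Earlier guarantees for sorted projections depend on the regularity of the data. Friedman, Baskett, and Shustek (1975) sorted along one axis, and found an expected cost of order $k^{1/d}n^{1-1/d}$ per query for random samples. Refining an estimate of Kleinberg (1997), Dasgupta and Sinha (2015) bounded the mean of $G_a(x,y)$ in terms of the potential $\sum_{z\ne x}\|x-y\|/\|x-z\|$, which they controlled for doubling measures and topic models. For general data this potential can be of order $n$ at most points. The logarithmic bounds on $m$ of Murua and Wicker (2020) also contain factors that depend on the data.

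The closest results are those of Li and Malik (2016, 2017). They show that scanning on the order of $\max\{k\log(n/k),\,k(n/k)^{1-1/d'}\}$ positions suffices for any query, where $d'$ is the expansion dimension of the data. However, $d'$ can be of order $\log n$ even in the plane. For the complete-data problem we remove the regularity assumption, determine the dependence on $m$, and prove a matching lower bound. We know of no earlier result on this trade-off. Our lower bound is specific to projections. In fixed dimension, hierarchical decompositions (Vaidya 1989) and nonlinear orderings (Chan, Har-Peled, and Jones 2020) are asymptotically faster, with constants at least exponential in $d$.

Section 2 states the result, and proves the upper bound in Section 2.2 and the lower bound in Section 2.3. Section 3 treats manifolds and approximate neighbors. Section 4 discusses what remains open.

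## 2. Method

We study the following procedure. The case $w=k$ is the symmetric nearest-neighbor method of Murua and Wicker (2020).

> **Algorithm 1** Search with $m$ lines and windows of width $w$
>
> 1. Draw $a_1,\dots,a_m$ independently from $\mathrm N(0,I_d)$.
> 2. For each $j$, sort $\mathcal D$ by the values $a_j'x$.
> 3. The candidates of $x$ are the other points at most $w$ positions from $x$ in some list.
> 4. Return the $k$ candidates closest to $x$.

Almost surely, a true neighbor is returned exactly when its edge is not missed. Throughout, $m\ge2$, logarithms are natural, and $B(x,r)$ is an open ball. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Any dependence is shown by a subscript. Set

$$
w_*=k^{1/d}\Big(\frac n{\log m}\Big)^{1-1/d},\qquad
\Psi=\frac kw\Big(1+\frac{n}{w\log m}\Big)^{d-1}.
$$

### 2.1. Preliminary results

Our question has the following answer.

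**Theorem 2.1.** *For every $\gamma\in(0,1/2)$ there is a constant $A$, depending only on $\gamma$, such that the following hold whenever $m\ge A$ and $n\ge A^dk\log m$.*

*(i) If $w\ge Aw_*$, then $\mu(\mathcal D)\le\gamma$ for every set $\mathcal D$ of $n$ points in $\mathbf R^d$.*

*(ii) If $w\le w_*/A$, then $\mu(\mathcal D)\ge1-\gamma$ for some such set.*

We deduce this from Theorems 2.3 and 2.4, which compare the worst miss rate with $\Psi$. Two tools are needed. The first is a variant of standard packing facts for nearest-neighbor balls (Stone 1977; Miller, Teng, Thurston, and Vavasis 1997).

**Lemma 2.2.** *(i) No point of $\mathbf R^d$ belongs to more than $k$ of the balls $B(x,r_x/2)$, $x\in\mathcal D$.*

*(ii) Let $b\in\mathbf R^d$ and $R>0$. At most $C^dk$ points $x$ have an edge $(x,y)$ with $\|y-b\|\le R\le6r_x$.*

*Proof.* (i) Among the balls containing a given point, take one with the largest $r_x$. The other centers are at distance less than $r_x$ from $x$, so there are at most $k-1$ of them.

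(ii) For the points with $\|x-b\|\le10R$, the balls $B(x,R/12)\subset B(x,r_x/2)$ lie in $B(b,121R/12)$. By (i) and a comparison of volumes, there are at most $121^dk$ such points.

Cover the unit sphere by $7^d$ sets of diameter at most $2/3$, and group the remaining points by the direction of $x-b$. Within a group, the cosine between two directions is at least $7/9$. Let $x$ maximize $\rho=\|x-b\|$ in its group. Any other member $\tilde x$ is at a distance $\tilde\rho\in(10R,\rho]$ from $b$, so

$$
\|x-\tilde x\|^2\le\rho^2+\tilde\rho^2-\tfrac{14}9\rho\tilde\rho\le\rho^2-\tfrac59\rho\tilde\rho<(\rho-R)^2\le r_x^2 .
$$

Hence each group has at most $k$ members. □

The second tool describes what additional lines provide. Among $m$ directions, some are nearly perpendicular to a given edge, and their deviations from the perpendicular range over about $\log m$ scales. We average over these scales.

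Fix $L\ge20$ and an edge $(x,y)$. Put $\ell=\|y-x\|$ and $\mathbf e=(y-x)/\ell$. The *tilted law* $Q=Q_{xy}$ is the law of

$$
a=\theta\mathbf e+g,
$$

where $g$ is standard normal on $\mathbf e^\perp$, and $\log(1/\theta)$ is uniform on $[0,L]$ and independent of $g$.

The density of $\theta$ is at most $e^L/L$. The absolute value of a standard normal variable has density at least $0.48$ on $[0,1]$. Since $G_a=G_{-a}$, a standard normal direction therefore satisfies

$$
\mathrm{Prob}\big(G_a(x,y)<w\big)\ge0.48\,Le^{-L}\,Q\big(G_a(x,y)<w\big).\tag{1}
$$

Call $z$ *exterior* to the edge if $z\ne y$ and $\|z-x\|\ge\ell$. Define

$$
\eta=\frac{e^{-L}}{100\sqrt d},\qquad H(z)=\{u:\|u-z\|\le\eta\|z-y\|\},\qquad\Omega=\{\|a\|\le10\sqrt d\}.
$$

Markov's inequality gives $Q(\Omega)\ge0.99$. Let $\beta(z)$ be the $Q$-probability that $z$ blocks the edge. Let $\beta^*(z)$ be the $Q$-probability that $\Omega$ occurs and some point of the ball $H(z)$ blocks the edge.

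**Proposition 1.** *Let $z$ be exterior, and put $h=\|z-y\|$. Then*

*(i) $\beta(z)\le 14\ell/(Lh)$;*

*(ii) $\beta^*(z)\le(14/L)\log(1.2+\ell/h)$;*

*(iii) $\beta^*(z)\le0.55$, and $\beta^*(z)\le0.15$ if $h\ge2\ell$.*

The proof is in the Appendix. By (iii), a single tight cluster cannot hide an edge, however many points it contains.

### 2.2. A bound for the number of missed neighbors

**Theorem 2.3.** *Every dataset $\mathcal D\subset\mathbf R^d$ has a nonrandom subset $\mathcal E$ of at most $C^d\Psi n$ points such that each edge $(x,y)$ with $x\notin\mathcal E$ is missed with probability at most $\exp(-c\sqrt m)$. In particular,*

$$
\mu(\mathcal D)\le C^d\,\Psi+\exp(-c\sqrt m).
$$

Thus, with probability at least $1-nk\exp(-c\sqrt m)$, every point outside $\mathcal E$ receives its exact set k-NN$(x)$.

In the manner of Clarkson and Shor (1989), the proof replaces $w$ blockers from the data by one blocker from a random subsample. Given $Y\subset\mathcal D$, say that $Y$ *obstructs* $x$ if some edge $(x,y)$ satisfies

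$$
Q_{xy}(\text{some exterior point of }Y\text{ blocks the edge})\ge0.92 .
$$

**Proposition 2.** *A set $Y$ of at most $N$ points obstructs at most $C^dk\,(N+N^d/L^{d-1})$ points of $\mathcal D$.*

*Proof.* For each obstructed $x$, fix an edge $(x,y)$ as in the definition. An exterior point $z\in Y$ is *far* if $\|z-y\|>2r_x$, and *near* otherwise. Since $Q(\Omega)\ge0.99$, at least one of the following holds:

$$
Q(\Omega\text{ occurs and a far point blocks})\ge0.25,\tag{2}
$$

$$
Q(\Omega\text{ occurs and a near point blocks})\ge0.65.\tag{3}
$$

*Points satisfying (2).* Let $b$ be any far point. By Proposition 1(iii), the points in $H(b)$ account for probability at most $0.15$. So the sum of $\beta(z)$ over far points $z\notin H(b)$ is at least $0.1$. Multiplying by $\beta(b)$, summing over $b$, and using (2) again gives

$$
\sum_{b\text{ far}}\ \sum_{z\text{ far},\ z\notin H(b)}\beta(b)\beta(z)\ge0.01 .\tag{4}
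$$

Every far point satisfies $r_x<\|z-x\|\le\frac32\|z-y\|$. Hence $\beta(z)\le21r_x/(L\|z-x\|)$ by Proposition 1(i). Also, $z\notin H(b)$ implies $\|x-b\|\le3\|z-b\|/(2\eta)$.

For distinct $z,b\in Y$, define a function on $\mathcal D$ by

$$
f_{z,b}(x)=\frac{r_x^2}{\|x-z\|\,\|x-b\|}
$$

if $\|x-z\|>r_x$ and $r_x<\|x-b\|\le3\|z-b\|/(2\eta)$, and by $f_{z,b}(x)=0$ otherwise. Then (4) yields

$$
\sum_{z\ne b}f_{z,b}(x)\ge(L/210)^2.\tag{5}
$$

Now fix $z$ and $b$, and put $\Delta=\|z-b\|$. If $f_{z,b}(x)\neq0$ and $u\in B(x,r_x/2)$, then $\|u-z\|\le\frac32\|x-z\|$ and $\|u-b\|\le\frac32\|x-b\|\le3\Delta/\eta$. Let $v_d$ be the volume of the unit ball. By Lemma 2.2(i),

$$
\sum_{x\in\mathcal D}f_{z,b}(x)^{d/2}\le\frac{3^dk}{v_d}\int_{\|u-b\|\le3\Delta/\eta}\frac{du}{(\|u-z\|\,\|u-b\|)^{d/2}} .
$$

If $\rho$ is the smaller of the two distances in the denominator, the other is at least $\max(\rho,\Delta/2)$. The integral is therefore at most

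$$
2dv_d\int_0^{3\Delta/\eta}\frac{\rho^{d-1}\,d\rho}{(\rho\max(\rho,\Delta/2))^{d/2}}=2v_d\big(2+d\log(6/\eta)\big).
$$

Consequently,

$$
\sum_{x\in\mathcal D}f_{z,b}(x)^{d/2}\le C^dkL.\tag{6}
$$

Let $F$ be the number of points satisfying (2). Since $d\ge2$, Minkowski's inequality with exponent $d/2$ applies. With (5) and (6), it gives

$$
F^{2/d}(L/210)^2\le\Big\|\sum_{z\ne b}f_{z,b}\Big\|_{d/2}\le N^2(C^dkL)^{2/d}.
$$

Hence $F\le C^dkN^d/L^{d-1}$.

*Points satisfying (3).* Put $Y$ in farthest-point order (Gonzalez 1985): after the first point, each point is chosen as far as possible from the set of earlier ones. Let $s_b$ be the distance from $b$ to the earlier points, with $s_b=\infty$ for the first point. These numbers do not increase along the order. So for every $s>0$ and $z\in Y$, there is $b\in Y$ with $\|z-b\|<s\le s_b$.

Fix $x$ satisfying (3). Assign to each near point $z$ a representative $b\in Y$ with

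$$
\|z-b\|<\tfrac12\eta\|z-y\|\le s_b .
$$

Among the points assigned to $b$, let $z_{x,b}$ be one farthest from $y$. Then $H(z_{x,b})$ contains all the points assigned to $b$.

Say that $x$ *charges* each of its representatives except the earliest. By Proposition 1(iii), the earliest accounts for probability at most $0.55$. Thus (3) implies

$$
\sum_{b\text{ charged by }x}\beta^*(z_{x,b})\ge0.1 .\tag{7}
$$

Suppose that $x$ charges $b$. Write $h=\|z_{x,b}-y\|$ and $\delta=\|b-y\|$. Then

$$
0<\delta\le\tfrac32h\le\min(3r_x,\ 3s_b/\eta).
$$

All representatives of $x$ are within $3r_x$ of $y$, and one of them precedes $b$. Hence $s_b\le6r_x$. These inequalities show that the intervals

$$
J_{x,b}=[\log\delta,\ \log(6r_x)]\quad\text{and}\quad I_b=[\log s_b,\ \log(3s_b/\eta)]
$$

intersect. They also give $1.2+\ell/h\le6r_x/\delta$. By Proposition 1(ii) and the trivial bound $\beta^*\le1$,

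$$
\beta^*(z_{x,b})\le\frac{14}L\min(|J_{x,b}|,L).\tag{8}
$$

Now fix $b$, and extend $I_b$ by $L$ on both sides. The extended interval contains a part of each $J_{x,b}$ of length at least $\min(|J_{x,b}|,L)$. By Lemma 2.2(ii), a number $\log R$ lies in $J_{x,b}$ for at most $C^dk$ points $x$. Therefore

$$
\sum_{x\text{ charging }b}\min(|J_{x,b}|,L)\le C^dk\big(2L+\log(3/\eta)\big)\le C^dkL .
$$

Summing over $b$ and using (7) and (8), we find that at most $C^dkN$ points satisfy (3). □

*Proof of Theorem 2.3.* If $w<2k$, then $\Psi>1/2$ and we may take $\mathcal E=\mathcal D$. If $w>n$, no edge is missed. Assume $2k\le w\le n$, and set $L=20+\frac12\log m$.

Let $\mathcal E$ consist of the points $x$ having an edge with $Q_{xy}(G_a(x,y)<w)<1/50$. By (1), each direction finds a given edge of a point outside $\mathcal E$ with probability at least $e^{-L}/10=c/\sqrt m$. All $m$ directions miss it with probability at most $\exp(-c\sqrt m)$.

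To bound $|\mathcal E|$, form $Y$ from $N=\lceil8n/w\rceil$ independent uniform draws from $\mathcal D$. Take $x\in\mathcal E$ and an edge that places it there. At most $k-1$ of its blockers fail to be exterior. So whenever $G_a(x,y)\ge w$, there are at least $w/2$ exterior blockers, and $Y$ avoids them all with probability at most $e^{-4}$. Hence

$$
\mathrm E_Y\,Q(\text{no exterior point of }Y\text{ blocks})\le\tfrac1{50}+e^{-4}<0.04 .
$$

By Markov's inequality, $Y$ obstructs $x$ with probability at least $1/2$. Proposition 2 now gives

$$
|\mathcal E|\le2C^dk\,(N+N^d/L^{d-1})\le C^d\Psi n,
$$

because $N\le9n/w$ and $L\ge\frac12\log m$. □

### 2.3. Data on a star

The lower bound does not require normal directions. In this section $a_1,\dots,a_m$ are nonzero vectors with any joint law, possibly deterministic, specified before the data.

**Theorem 2.4.** *(i) If $k\le w\le cn$, some set of $n$ points in $\mathbf R^d$ has $\mu(\mathcal D)\ge\min(1/8,\ c^d\Psi)$.*

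*(ii) Let $\gamma\in(0,1/2)$. If $n\ge C_\gamma k\log m$ and $w\le c_\gamma w_*$, some such set has $\mu(\mathcal D)\ge1-\gamma$.*

We place geometric progressions on rays through the origin. On a logarithmic scale, projection only translates each progression, so long progressions remain interleaved in all $m$ lists.

**Proposition 3.** *Let $0<\gamma\le1/10$ and $\Lambda=(2/\gamma)\log(2m/\gamma)$. Suppose that the positive integers $N_0,N_1,T$ satisfy*

$$
\frac k\gamma\le N_1\le\frac{\gamma kN_0}{2w},\qquad
T\le\max\Big\{1,\ \frac12\Big(\frac{N_1}{k\Lambda}\Big)^{d-1}\Big\},\qquad
2N_0+TN_1\le n .
$$

*Then some set of $n$ points in $\mathbf R^d$ has $\mu(\mathcal D)\ge(1-9\gamma)TN_1/n$.*

*Proof.* Put $s=\min(1,k\Lambda/N_1)$. Extend two perpendicular lines to a maximal family of lines through the origin whose pairwise angles have sine at least $s$.

The squared sine between a fixed line and a uniform random line has the Beta$((d-1)/2,1/2)$ law, which stochastically dominates Beta$((d-1)/2,1)$. So this sine is below $s$ with probability at most $s^{d-1}$. By maximality, the family has at least $\max(2,s^{1-d})\ge T+1$ lines. Choose unit vectors $u_0,\dots,u_T$ on distinct lines of the family.

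The dataset consists of the points

$$
\pm e^{i\Lambda/N_0}u_0\quad(1\le i\le N_0),\qquad
x_{t,i}=e^{i\Lambda/N_1}u_t\quad(1\le t\le T,\ 1\le i\le N_1).
$$

Any remaining points are placed at distance more than $e^\Lambda$ from all of these.

Call $x_{t,i}$ *central* if $2\gamma N_1<i\le(1-2\gamma)N_1$. Since $\gamma N_1\ge k$, there are at least $(1-5\gamma)TN_1$ central points. For a central point $x$, its $k$ predecessors on the ray give

$$
r_x\le\|x\|\big(1-e^{-k\Lambda/N_1}\big)<s\|x\| .\tag{9}
$$

Every data point off that ray is at distance at least $s\|x\|$ from $x$. Thus all neighbors of $x_{t,i}$ have the form $x_{t,i+q}$ with $1\le|q|\le k$.

Normalize the directions so that $\|a_j\|=\sqrt d$, and rotate the dataset uniformly at random. Each $\xi=a_j'u_t$ is then $\sqrt d$ times a coordinate of a uniform unit vector. It satisfies $\mathrm E\xi^2=1$ and $\mathrm{Prob}(|\xi|<\lambda)\le\lambda$ for $0<\lambda<1$. Indeed, its density is at most $0.4$ when $d\ge3$, and the probability equals $(2/\pi)\arcsin(\lambda/\sqrt2)$ when $d=2$.

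Take $\lambda=\gamma/(2m)$. For a given $t$, with probability at least $1-2\gamma$,

$$
\lambda\le|a_j'u_0|\le1/\lambda\quad\text{and}\quad\lambda\le|a_j'u_t|\le1/\lambda\qquad\text{for all }j.\tag{10}
$$

On this event, $\tau_j=\log|a_j'u_t/a_j'u_0|$ satisfies $|\tau_j|\le\gamma\Lambda$. In the direction $a_j$, the point $e^\alpha u_t$ has the same projection as $\pm e^{\alpha+\tau_j}u_0$, with a sign that does not depend on $\alpha$.

Let $x_{t,i}$ be central, and let $\gamma k\le|q|\le k$. The logarithms of the norms of $x_{t,i}$ and $x_{t,i+q}$ lie in $[\gamma\Lambda,(1-\gamma)\Lambda]$. After translation by $\tau_j$, they bound a subinterval of $[0,\Lambda]$ of length $|q|\Lambda/N_1$. Counting the multiples of $\Lambda/N_0$ in its interior gives

$$
G_{a_j}(x_{t,i},x_{t,i+q})\ge|q|N_0/N_1-1\ge2w-1\ge w\qquad\text{for all }j.\tag{11}
$$

At most $2\gamma k$ nonzero integers satisfy $|q|<\gamma k$. So on the event (10), a central point loses at least $(1-2\gamma)k$ edges. Averaged over rotations, the miss rate is at least

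$$
(1-5\gamma)(1-2\gamma)^2\,TN_1/n\ge(1-9\gamma)\,TN_1/n .
$$

Some rotation attains this bound. □

*Proof of Theorem 2.4.* (i) Take $\gamma=1/18$, so that $\Lambda\le C\log m$. Set $N_0=\lfloor n/4\rfloor$ and $N_1=\lfloor kN_0/(36w)\rfloor$. For $k\le w\le cn$ we have $18k\le N_1\le n/2$ and $N_1\ge ckn/w$. Put $X=N_1/(k\Lambda)$ and

$$
T=\Big\lfloor\min\Big\{\frac n{2N_1},\ \max\big(1,\tfrac12X^{d-1}\big)\Big\}\Big\rfloor .
$$

Proposition 3 gives a miss rate of at least

$$
\frac{TN_1}{2n}\ge\min\Big\{\frac18,\ \frac{N_1}{8n}\Big(\frac{1+X}2\Big)^{d-1}\Big\}\ge\min\Big\{\frac18,\ c^d\Psi\Big\}.
$$

(ii) It suffices to obtain the bound $1-12\gamma$ for every $\gamma\le1/24$. Take

$$
N_0=\lfloor\gamma n\rfloor,\qquad N_1=\big\lceil2n^{1/d}(k\Lambda)^{1-1/d}\big\rceil,\qquad T=\lfloor(n-2N_0)/N_1\rfloor .\tag{12}
$$

Since $1-1/d\ge1/2$, the assumption on $n$ ensures $k/\gamma\le k\Lambda\le N_1\le\gamma n$, uniformly in $d$. Next, $T\le n/N_1\le2^{-d}(N_1/(k\Lambda))^{d-1}$. The condition $w\le\gamma kN_0/(2N_1)$ follows from $w\le c_\gamma w_*$. Finally, $TN_1\ge(1-3\gamma)n$, so Proposition 3 gives $\mu(\mathcal D)\ge1-12\gamma$. □

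*Proof of Theorem 2.1.* Part (ii) follows from Theorem 2.4(ii). For (i), note that $\Psi$ decreases in $w$. At $w=Aw_*$,

$$
\frac n{w\log m}=\frac1A\Big(\frac n{k\log m}\Big)^{1/d}\ge1,
$$

and so $\Psi\le(2/A)^d$. Theorem 2.3 gives $\mu(\mathcal D)\le(2C/A)^d+\exp(-c\sqrt A)$, which is at most $\gamma$ for large $A$. □

## 3. Applications

Murua and Wicker (2020) apply their method to data of low intrinsic dimension. On a manifold, that dimension determines the exponent in the worst miss rate.

**Corollary 3.1.** *Let $M\subset\mathbf R^p$ be a compact $C^1$ submanifold without boundary, of dimension $d\ge2$. Use directions drawn from $\mathrm N(0,I_p)$. If $k\le w\le cn$, then*

$$
c_M\min(1,\Psi)\le\sup_{\mathcal D\subset M,\ |\mathcal D|=n}\mu(\mathcal D)\le C_M\Psi+\exp(-c\sqrt m).
$$

*Proof.* Carry out Sections 2.1 and 2.2 in $\mathbf R^p$, but keep the exponent $d/2$ in (6) and in Minkowski's inequality. Only (6) needs a new justification.

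The surface measure of a ball of radius $r$ centered on $M$ is at most $C_Mr^d$. It is at least $c_Mr^d$ when $r\le\operatorname{diam}M$. Use this measure in place of Lebesgue measure. The region where the smaller distance $\rho$ lies in $(2^{j-1}\Delta,2^j\Delta]$ contributes at most $C_M\min(1,2^{jd/2})$ to the integral. Summing over integers $j\le1+\log_2(3/\eta)$ proves (6) with the bound $C_MkL$. The upper bound follows.

For the lower bound, place the set $\mathcal D_0$ constructed for Theorem 2.4(i) in a tangent space of $M$. Let $\varphi$ be a local parametrization of $M$ whose derivative at $0$ is the inclusion of that space. As $t\downarrow0$, the set $t^{-1}(\varphi(t\mathcal D_0)-\varphi(0))$ converges to $\mathcal D_0$.

Strict distance inequalities confine the neighbors of a central point to the $k$ indices on either side of it, so this remains true for small $t$. For fixed directions, the blockings counted in (11) are also strict inequalities, and persist for small $t$. By Fatou's lemma, the lower limit of the miss rates is at least the bound of Proposition 3. Translation and scaling do not change the miss rate, so $\varphi(t\mathcal D_0)\subset M$ gives the result for small $t$. □

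Accepting approximate neighbors does not avoid the lower bound. As in Murua and Wicker (2020), call $y$ an $\epsilon$-k-nearest-neighbor of $x$ if $\|y-x\|\le(1+\epsilon)r_x$.

**Corollary 3.2.** *Let $\gamma\in(0,1/2)$, $\epsilon\ge0$ and $\kappa=1+\epsilon$. Suppose that $n\ge C_\gamma\kappa k\log m$ and $k\le w\le c_\gamma\kappa^{-(1-1/d)}w_*$. Then, for some dataset in $\mathbf R^d$, the expected fraction of returned points that are $\epsilon$-k-nearest-neighbors is at most $\gamma$.*

*Proof.* As before, it suffices to obtain $12\gamma$ for $\gamma\le1/24$. Replace $k\Lambda$ by $\kappa k\Lambda$ in (12), and separate the lines by $s=\kappa k\Lambda/N_1\le1$. There are enough lines, since $T\le2^{-d}s^{1-d}$.

By the first inequality in (9), every point off the ray of a central point $x$ is now farther than $\kappa r_x$ from it. Inequality (11) extends to $|q|>k$, because a blocker of a pair on a ray also blocks any longer pair containing it. So on the event (10), at most $2\gamma k$ candidates of $x$ are $\epsilon$-k-nearest-neighbors. The count in Theorem 2.4(ii) completes the proof. □

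For the window $w=k$, this corollary applies to approximation factors as large as $c_\gamma n/(k\log m)$.

## 4. Conclusion

On arbitrary data, lines are a poor substitute for width. Halving $w_*$ requires raising $m$ to the power $2^{d/(d-1)}$. In the range of Theorem 2.1, the cheapest way to guarantee a prescribed recall is, up to constants, a bounded number of lines with wide windows. The number of distance evaluations is then of order $k^{1/d}n^{2-1/d}$.

With $w=k$ we have $\Psi\ge1$ for every $m$, so no number of lines gives a uniform guarantee of recall close to one. Murua and Wicker (2020) suggest low-discrepancy directions as a possible improvement. By Theorem 2.4, such directions cannot reduce the order of the critical width, although they may help on particular datasets.

We have not optimized the constants, and the one in $\exp(-c\sqrt m)$ is very small. That term is dominated by $\Psi$ when $w\le n$ and $m\ge C\log^2n$. For such $m$ and $k\le w\le cn$, the worst miss rate is $\min(1,\Psi)$ up to a factor $C^d$. We have not determined this factor, and our lower bounds do not cover directions chosen after inspecting the data.

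## Appendix

Here we prove Proposition 1. Write $z-y=t\mathbf e+v$ with $v\perp\mathbf e$, and put $U=1/\theta$. Then

$$
a'(z-y)/\theta=t+U\|v\|Z,
$$

where $Z$ is standard normal and independent of $U$. The density of $U$ is $1/(Lu)$ on $[1,e^L]$. For $\sigma\in\{0,0.1\}$, define

$$
E_\sigma=\{-\ell-\sigma h<t+U\|v\|Z<\sigma h\},\qquad\alpha=\ell/h+2\sigma .
$$

The interval in this event has length $\alpha h$. The point $z$ blocks exactly on $E_0$. On $\Omega$, every $\tilde z\in H(z)$ satisfies $|a'(\tilde z-z)|\le e^{-L}h/10\le\theta h/10$. Hence $\beta(z)=Q(E_0)$ and $\beta^*(z)\le Q(E_{0.1})$.

*Case 1: $|t|\le0.8h$.* Here $\|v\|\ge0.6h$. The normal density is at most $0.4$, so

$$
Q(E_\sigma\mid U)\le\min(1,\alpha/U)\le\frac{2\alpha}{\alpha+U}.
$$

Integration gives $Q(E_\sigma)\le2\log(1+\alpha)/L$. Also, $E_\sigma$ implies $Z<1.5/U$. Therefore $Q(E_\sigma)\le\frac12+0.6\,\mathrm E(1/U)\le0.55$.

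*Case 2: $t>0.8h$.* The event requires $Z<0$, so its probability is at most $1/2$. It places $-U\|v\|Z$ in an interval of length $\alpha h$ whose left endpoint is at least $0.7h$. Given $Z$, this confines $\log U$ to an interval of length at most $\log(1+\alpha/0.7)$. Thus $Q(E_\sigma)\le\log(1+14\alpha)/L$.

*Case 3: $t<-0.8h$.* Since $z$ is exterior, $\ell^2\le\|z-x\|^2=h^2+2t\ell+\ell^2$. This forces $\ell<0.625h$. The event places $U\|v\|Z$ in an interval of length $\alpha h$ whose left endpoint is $|t|-\ell-\sigma h\ge0.075h$. As in Case 2, $Q(E_\sigma)\le\log(1+14\alpha)/L$. Here $\alpha<0.825$, so this is less than $3/L\le0.15$.

In every case $Q(E_\sigma)\le0.55$, and

$$
Q(E_\sigma)\le\frac1L\max\{2\log(1+\alpha),\ \log(1+14\alpha)\}\le\frac{14}L\log(1+\alpha).
$$

Taking $\sigma=0$ proves (i), and taking $\sigma=0.1$ proves (ii). If $h\ge2\ell$, then $\alpha\le0.7$ and the maximum above is less than $3$. Since $L\ge20$, this completes (iii). □
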